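# On the Value of Knowing the Codebook: Exact Accuracy Limits for Distributed Localization of a Randomly Coded Emitter

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study localization from independently compressed observations when the source sends a word from an i.i.d. Gaussian codebook that every sensor knows. We use a frequency-domain line-of-sight model with one-way links and shared randomness. For a fusion center that knows or decodes the codeword, we find the exact asymptotic tradeoff between code rate, link rates and Fisher information, for any number of sensors and over all encoders. The benefit of knowing the codebook is all or nothing. A sensor whose capacity exceeds the code rate conveys all its delay information at vanishing additional rate. If its capacity is below the code rate then, for most codebooks, every encoder yields the same Fisher information rate as it would for a Gaussian waveform. When the code rate exceeds all sensor capacities and the cut-set bound, this equivalence also holds for a fusion center without the codeword.

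**Index Terms**—Distributed localization, Cramér–Rao lower bound, random codes, integrated sensing and communications.

## I. Introduction

Networked receivers usually reach their fusion center (FC) over links too slow to carry raw samples. How well the FC can locate a source then depends on what each receiver keeps. For a Gaussian waveform, Weiss [1] computed the Cramér–Rao lower bound (CRLB) under the rate–distortion (RD) test channel, and showed that selecting a different band can improve it by orders of magnitude.

In integrated sensing and communications, one of the motivations of [1], the waveform is a codeword, and the receivers typically know the codebook. A receiver that can decode may measure its own delay and report it. A receiver that narrowly fails to decode can still discard all but an exponentially small fraction of the codewords, and can design its quantizer around the codebook. One might therefore expect the benefit of the codebook to fade gradually as the code rate passes capacity.

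Earlier work does not settle this. Estimation from compressed data has been studied mainly for memoryless sources [2]–[5]. Even for a Gaussian correlation $\varrho$, the local bounds of [4] differ by a factor $(1+|\varrho|)^2$. For communication alone, the best rate with Gaussian codebooks is known when the relays are denied the codebook [6], [7], and revealing it gains at most a bounded amount [7]. Closest to our question, Wu and Xie [8] used Vapnik–Chervonenkis (VC) theory to show that a random codebook above capacity does not help a relay compress *losslessly*. Such entropy statements do not by themselves control Fisher information (FI), which can change by a constant factor when a logarithmic number of bits is added.

We ask: *How accurately can a coded emitter be localized when the sensors may use its codebook in any way?* We first compare a random codebook with a Gaussian waveform, uniformly over all encoders. We then combine this comparison with a sharp rate–FI inequality to obtain the exact limits for an FC that knows or decodes the codeword. Finally, we evaluate the limits in the two-band model of [1].

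## II. Problem Formulation

Sensor $m\in\{1,\dots,M\}$ has known position $\mathbf p_m$. A source at $\mathbf p$ with emission time $t_0$ produces delays $\tau_m=t_0+\|\mathbf p-\mathbf p_m\|/c$, which lie in a known bounded interval. For duration $T$ and bandwidth $B$, put $n=\lfloor BT\rfloor$ and $\omega_k=2\pi k/T$. We adopt the frequency-domain (circular-delay) model
$$X_{m,k}=h_{m,k}S_k+\nu_{m,k},\qquad h_{m,k}=\sqrt{a_m(k/T)}\,e^{-\jmath\omega_k\tau_m},\qquad 1\le k\le n.\tag{1}$$
The noises are independent $\mathcal{CN}(0,1)$ variables. Each signal-to-noise ratio (SNR) $a_m(f)$ is known, positive and piecewise constant on $[0,B]$. Logarithms are natural.

The codebook $\mathcal C$ consists of $N=\lceil e^{TR_0}\rceil$ independent $\mathcal{CN}(0,\mathbf I_n)$ vectors, with $R_0>0$. It is drawn once and revealed to everyone. Under the law $P_{\mathcal C}$, the waveform $S$ is uniform on $\mathcal C$. Under the comparison law $P_G$, it is a fresh $\mathcal{CN}(0,\mathbf I_n)$ vector, as in [1]. "For most codebooks" means with probability tending to one as $T\to\infty$, at each fixed $\boldsymbol\tau$.

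We call $C_m=\int_0^B\log(1+a_m)\,df$ the capacity of sensor $m$, and assume throughout that $R_0\ne C_m$. The *strong* and *weak* sensors are
$$\mathcal S=\{m:C_m>R_0\},\qquad \mathcal W=\{m:C_m<R_0\}.$$

In a *scheme*, sensor $m$ sends $W_m=\varphi_m(X_m)$, which takes at most $e^{TR_m}$ values, with $R_m>0$. The encoders may depend arbitrarily on $\mathcal C$, and on an independent random seed shared with the FC.

The score of $(S,X_1,\dots,X_M)$ for $\tau_m$ is
$$\sigma_m(S,X_m)=2\sum_k\omega_k\operatorname{Im}\big(h_{m,k}S_k\overline{X_{m,k}}\big).\tag{2}$$
Hence the FI matrices for $\boldsymbol\tau$, from the messages alone and from the messages together with the waveform, are
$$\mathbf J=\operatorname{Cov}\big(E[\boldsymbol\sigma\mid W]\big)\ \preceq\ \mathbf J^+=\operatorname{Cov}\big(E[\boldsymbol\sigma\mid W,S]\big).\tag{3}$$
Any seed is included in the conditioning, and a subscript $\mathcal C$ or $G$ indicates the law. An *informed* FC, such as one that also controls the transmitter, has FI $\mathbf J^+$. This matrix is diagonal, because given $S$ the sensors are independent and the scores are centered.

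## III. CRLB for Codebook-Aware Compression

### A. Equivalence with a Gaussian waveform

For fixed encoders of the weak sensors, define the information density
$$\iota=\log\frac{P_G(W_{\mathcal W}\mid S)}{P_G(W_{\mathcal W})}.$$

**Theorem 1 (Uniform equivalence).** For every $\delta>0$ there is $\eta>0$ such that, for most codebooks, the following hold simultaneously for all deterministic finite-valued encoders of the weak sensors.

(a) For every $m\in\mathcal W$, $\big|[\mathbf J^+_{\mathcal C}]_{mm}-[\mathbf J^+_G]_{mm}\big|\le\delta T$.

(b) If all sensors are weak and $P_G\{\iota>T(R_0-\delta)\}\le\eta$, then $\|\mathbf J_{\mathcal C}-\mathbf J_G\|\le\delta T$.

(c) For $R'\ge0$, any list of at most $e^{TR'}$ codewords computed from $W_{\mathcal W}$ contains $S$ with $P_{\mathcal C}$-probability at most $P_G\{\iota>T(R_0-R'-\delta)\}+\delta$.

In particular, suppose that all sensors are weak and that $R_0$ exceeds the cut-set bound
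$$\min_{\mathcal A\subseteq\{1,\dots,M\}}\Big[\sum_{m\in\mathcal A}R_m+\int_0^B\log\Big(1+\sum_{m\notin\mathcal A}a_m\Big)df\Big].\tag{4}$$
Then, for most codebooks, $\mathbf J_{\mathcal C}=\mathbf J_G+o(T)$ uniformly over all schemes.

*Proof:* See Appendix A. ∎

The encoders in Theorem 1 are chosen *after* the codebook, and may have far more cells than there are codewords.

### B. The exact tradeoff

A *profile* $\gamma$ is a family of measurable functions $0\le\gamma_m(f)<a_m(f)$, $m\in\mathcal W$. For $\mathcal B\subseteq\mathcal W$, define
$$\rho_m=\int_0^B\log\frac{a_m}{a_m-\gamma_m}\,df,\qquad I_{\mathcal B}=\int_0^B\log\Big(1+\sum_{m\in\mathcal B}\gamma_m\Big)df,$$
$$\Phi_m=8\pi^2\int_0^B f^2\,\frac{(1+a_m)\gamma_m}{1+\gamma_m}\,df.\tag{5}$$
For a strong sensor, let $\Phi_m=8\pi^2\int_0^Bf^2a_m\,df$, its uncompressed FI rate. Consider the constraints
$$\rho_m\le R_m\qquad\text{for all }m\in\mathcal W,\tag{6}$$
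$$R_0\le\sum_{m\in\mathcal S}R_m+\sum_{m\in\mathcal A}(R_m-\rho_m)+I_{\mathcal W\setminus\mathcal A}\qquad\text{for all }\mathcal A\subseteq\mathcal W.\tag{7}$$

**Theorem 2 (FI region for an informed or decoding FC).** Fix $\delta>0$.

*Converse.* For most codebooks, every scheme admits a profile satisfying (6) and
$$T^{-1}\mathbf J_{\mathcal C}\preceq T^{-1}\mathbf J^+_{\mathcal C}\preceq\operatorname{diag}(\Phi_m)+\delta\mathbf I.$$
If the FC decodes $S$ from the messages with error probability at most a prescribed $o(1)$, the same profile satisfies (7) with $R_0-\delta$ on the left.

*Achievability.* If a profile satisfies (6) strictly, there are schemes, not depending on $\boldsymbol\tau$, such that for most codebooks
$$T^{-1}\mathbf J^+_{\mathcal C}\succeq\operatorname{diag}(\Phi_m)-\delta\mathbf I.$$
These spend only $o(T)$ nats at each strong sensor. If (7) also holds strictly, there are schemes, again not depending on $\boldsymbol\tau$, for which $\mathbf J_{\mathcal C}$ obeys this bound and the FC decodes $S$ with vanishing error probability.

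*Proof:* See Appendices B and C. ∎

The two parts match up to arbitrarily small changes in $R_0$ and $\gamma$. Eliminating $t_0$ by a Schur complement gives the FI rate for the position,
$$\sum_m\Phi_m(\nabla\tau_m-\bar{\mathbf g})(\nabla\tau_m-\bar{\mathbf g})^{\mathsf T},\qquad \bar{\mathbf g}=\frac{\sum_m\Phi_m\nabla\tau_m}{\sum_m\Phi_m}.\tag{8}$$
If all $\Phi_m$ equal $\Phi$, then (8) is $\Phi\,\mathbf G(\mathbf p)$, where $\mathbf G$ is the geometry matrix of [1]. For nonsingular $\mathbf G$, the asymptotic CRLB is then $\mathbf G^{-1}(\mathbf p)/(T\Phi)$.

**Remark 1.** Without strong sensors, (7) has the form of the oblivious-relaying constraints of [6], [7]. Theorem 2 shows that the same profile governs localization, even when the sensors know the codebook. Maximizing a nonnegative combination of the $\Phi_m$ under (6)–(7) is a convex program.

## IV. Codebook Knowledge Is All or Nothing: A Two-Band Example

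### A. Closed-form allocation for an informed FC

Only (6) applies here, so the sensors decouple. Drop $m$ and put $v=(a-\gamma)/(1+\gamma)$. For a weak sensor,
$$\Phi=8\pi^2\int_0^Bf^2(a-v)\,df,\qquad \rho=\int_0^B\log\frac{1+1/v}{1+1/a}\,df.$$
The optimality condition is $f^2v(1+v)=\mu$ wherever $\gamma>0$. Thus
$$v(f)=\min\Big\{a(f),\ \sqrt{\tfrac14+\mu/f^2}-\tfrac12\Big\},\tag{9}$$
with $\mu$ fixed by $\rho=R$. RD water-filling selects frequencies by their power, whereas (9) selects them by $f^2a(1+a)$. Since $\log\frac{a}{a-\gamma}\ge\gamma/a$, we also have
$$\Phi\le8\pi^2R\,\sup_f f^2a(f)\big(1+a(f)\big).\tag{10}$$

Neither expression involves $R_0$. As a function of the code rate, the optimal FI rate is therefore a step. It equals the uncompressed value for $R_0<C$, and the strictly smaller value given by (9) for every $R_0>C$.

### B. The two-band model

Take the parameters of [1]: $a=100$ below 5 MHz and $a=20$ from 5 to 200 MHz, so that $C\approx890$ Mb/s. With $R=10$ Mb/s, the allocation (9) uses the frequencies above about 64.5 MHz. For comparison, a test channel with effective SNR $\gamma$ gives an informed FC the FI rate $8\pi^2\int f^2\gamma\,df$.

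| Compression at 10 Mb/s, informed FC | Fraction of uncompressed FI |
|---|---|
| RD test channel [1] | $2.3\times10^{-6}$ |
| Band-selective test channel [1] | $1.7\times10^{-3}$ |
| Best encoder, any $R_0>C$ | $0.55$ |
| Best encoder, any $R_0<C$ | $1$ |

The step grows without bound as $R\to0$. At $R=10$ kb/s, (10) shows that crossing capacity multiplies the optimal CRLB by more than 450.

## V. Discussion and Outlook

For a randomly coded emitter and an FC that knows or decodes the codeword, each sensor should decode if it can. Otherwise it may ignore the codebook without loss. Above all sensor capacities and the cut-set bound, the Gaussian waveform model of [1] gives the correct FI rate for every scheme.

We have not found the best scheme for an FC that neither knows nor decodes the codeword. Theorem 2 bounds its FI, and Theorem 1(b) gives conditions under which the problem reduces to the Gaussian one. Our results concern FI, and hence local accuracy. They also rely on the i.i.d. codebook. Structured codes, the window around $R_0=C_m$, and multipath remain to be studied.

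## Appendix A: Proof of Theorem 1

We represent every encoder as a random classifier of the waveform that has exponentially fewer parameters than there are codewords. Such a classifier cannot overfit the codebook.

Only weak sensors appear in this appendix. Fix $\epsilon>0$ with $3\epsilon<\delta$ and $3\epsilon<R_0-C_m$ for all $m\in\mathcal W$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the encoders.

### A. A two-level Poisson representation

Fix a sensor and drop $m$. Let $P_s$ be the law of $X$ given $S=s$, let $Q$ be its law under $P_G$, and put $L(s,x)=\frac{dP_s}{dQ}(x)$. Then
$$\log L(s,x)=2\operatorname{Re}\sum_kh_ks_k\overline{x_k}+(\text{a function of }s)+(\text{a function of }x).\tag{S1}$$
Discard null cells of $\varphi$, and put $q(w)=Q\{\varphi=w\}$ and $\ell(s,w)=P_s\{\varphi=w\}/q(w)$. Write $Q_w$ and $P_{s,w}$ for the laws conditioned on $\varphi=w$.

Construct a random array as follows.

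- The rows are indexed by the points $t_i$ of a unit-rate Poisson process on $(0,\infty)$, and have independent marks $w_i\sim q$.
- Row $i$ carries its own unit-rate Poisson process $(u_{il})_l$, with independent marks $x_{il}\sim Q_{w_i}$.

Given $s$, the *cost* of entry $(i,l)$ is $t_iu_{il}/L(s,x_{il})$. The cost of a row is its *second smallest* entry cost. Let $i^*$ be the cheapest row, and let $x',x''$ be the marks of its two cheapest entries. Ties have probability zero and are broken by index.

This extends the Poisson functional representation of [9]. Waiting for the second entry is the device of inverse sampling [10].

**Lemma 1.** For every $s$, the triple $(w_{i^*},x',x'')$ has law $P_s\{\varphi=w\}\,P_{s,w}(dx')\,P_{s,w}(dx'')$. The winning row cost $E_0$ is a unit exponential, and $t_{i^*}=\ell(s,w_{i^*})E_0/E_1$ for another unit exponential $E_1$.

*Proof:* In a row marked $w$, the mapping theorem shows that the pairs $(u/L(s,x),x)$ form a Poisson process of intensity $\ell(s,w)\,dy\,P_{s,w}(dx)$. Its first two marks are independent with law $P_{s,w}$. Independently of them, its second arrival is $\Gamma/\ell(s,w)$, where $\Gamma$ has density $ge^{-g}$.

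The row cost is $z=t\Gamma/\ell(s,w)$. Substituting $dt=\ell\,dz/g$, the rows form a Poisson process in $(z,g,w,x',x'')$ with intensity
$$dz\cdot e^{-g}dg\cdot q(w)\ell(s,w)\,P_{s,w}(dx')\,P_{s,w}(dx'').$$
Its first point in $z$ has the stated law, with $E_1=\Gamma_{i^*}$. ∎

Let $\Omega$ collect independent arrays for all weak sensors, independent of $S$. Let $\mathbf i^*$ be the tuple of winning rows. By Lemma 1, $(S,w_{\mathbf i^*},\mathbf x')$ has the law of $(S,W_{\mathcal W},X_{\mathcal W})$ under either waveform law.

Define $\kappa(w)=P_G\{W_{\mathcal W}=w\}/\prod_mq_m(w_m)$, and let $\zeta(t)=1/[2t(1+|\log t|)^2]$, a probability density on $(0,\infty)$. For a tuple of rows $\mathbf i$, put
$$\pi(\mathbf i)=\kappa(w_{\mathbf i})\prod_m\zeta(t_{m,i_m}),\qquad \mathcal H_\theta=\{\mathbf i:\pi(\mathbf i)\ge e^{-\theta}\}.$$
Campbell's formula gives $E\sum_{\mathbf i}\pi(\mathbf i)=1$, so
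$$E|\mathcal H_\theta|\le e^\theta.\tag{S2}$$
Since $\iota=\sum_m\log\ell_m-\log\kappa$, Lemma 1 gives
$$-\log\pi(\mathbf i^*)=\iota+\sum_m\Big[\log\frac{2E_{0,m}}{E_{1,m}}+2\log\big(1+|\log t_{m,i_m^*}|\big)\Big].$$
The negative part of an information density has mean at most one, so $E_G|\log\ell_m|\le I_G(S;X_m)+2=O(T)$. By Jensen's inequality, the last sum has mean absolute value $O(\log T)$. Therefore
$$P_G\{\mathbf i^*\notin\mathcal H_\theta\}\le P_G\{\iota>\theta-\epsilon T\}+o(1).\tag{S3}$$

### B. Uniform convergence

Fix a step function with finitely many steps, and let $[\sigma]$ denote its value at $\sigma/\sqrt T$. Given $\Omega$, the *label* $\lambda(s)$ consists of

- the tuple $\mathbf i^*$ if it belongs to $\mathcal H_\theta$, and a blank otherwise;
- the values $[\sigma_m(s,x_m')]$ and $[\sigma_m(s,x_m'')]$ for all $m\in\mathcal W$.

**Lemma 2.** For most codebooks, the laws of $(\Omega,\lambda(S))$ under $P_{\mathcal C}$ and $P_G$ are within $o(1)$ in total variation, uniformly over all encoders and all $\theta\le T(R_0-2\epsilon)$.

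*Proof:* Put $\Lambda=e^{T(R_0-2\epsilon)}$ and $K=\lceil e^{T(R_0-\epsilon)}\rceil$.

*Pruning.* Retain entry $(i,l)$ if $t_i\ge1/\Lambda$, $t_iu_{il}\le\Lambda$, and its row has another such entry. The expected number retained per sensor is
$$\int_{1/\Lambda}^\infty\frac\Lambda t\big(1-e^{-\Lambda/t}\big)dt\le\Lambda(2\log\Lambda+1).$$
Together with (S2), this shows that, with probability $1-o(1)$, each array retains at most $K$ entries and $|\mathcal H_\theta|\le K$.

Let $\hat\lambda$ be the label computed from the retained entries, with a default value if some array is empty. Pruning can only raise row costs. Hence $\hat\lambda(s)=\lambda(s)$ whenever both winning entries of every sensor are retained. A winning entry with mark $x$ satisfies $tu\le E_0L(s,x)$, and $x\sim P_s$. It follows that
$$\Pr\{\hat\lambda(s)\ne\lambda(s)\}\le\beta(s):=\sum_{m\in\mathcal W}\Big(\Lambda^{-1}+e^{-T}+2P_s\{L_m(s,X_m)>\Lambda/T\}\Big).$$

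The function $\beta$ does not depend on the encoders. Under $P_G$, $\log L_m$ has mean $TC_m+O(1)$ and variance $O(T)$. Since $C_m<R_0-3\epsilon$, we get $E_G\beta(S)\to0$. By Markov's inequality, the codebook average of $\beta$ is $o(1)$ for most codebooks.

*Counting.* Let $\mathcal F$ be the class of all sets $\{s:\hat\lambda(s)\in\mathcal E\}$. Here the arrays are arbitrary with at most $K$ entries each, $\mathcal H_\theta$ is replaced by any set of at most $K$ row tuples, and $\mathcal E$ is any set of labels. This class depends on neither the codebook nor the encoders.

By (S1), the cost comparisons and scores depend on an entry only through its mark and one real offset. This gives $p\le MK(2n+1)$ real parameters. Fix any $N$ waveforms. At each of them, a comparison of two entry costs is the sign of an affine function of the parameters. By (2), so is a comparison of a score with a step boundary.

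There are $b=O(NK^2)$ such functions. They have at most $(2b+1)^p=e^{O(KT^2)}$ sign patterns, by the face count for a hyperplane arrangement. There are also at most $(K+1)^{MK}$ row structures, $(K^M+1)^K$ sets of tuples, and $2^{O(K)}$ choices of $\mathcal E$. Thus $\mathcal F$ picks out at most $\Delta=e^{O(KT^2)}$ subsets of any $N$ waveforms.

The VC inequality [11, Thm. 12.5] states that
$$\Pr\Big\{\sup_{F\in\mathcal F}|P_{\mathcal C}(F)-P_G(F)|>\alpha\Big\}\le8\Delta e^{-N\alpha^2/32}.$$
For $\alpha=e^{-\epsilon T/4}$, the right side tends to zero. So, for most codebooks, the two laws of $\hat\lambda(S)$ are within $\alpha$ for every $\Omega$ obeying the size bounds. Averaging over $\Omega$ and adding the pruning errors proves the lemma. ∎

### C. Completion of the proof

The fourth moments of $\sigma_m/\sqrt T$ are bounded under $P_G$. By Chebyshev's inequality over the codewords, they are also bounded under $P_{\mathcal C}$ for most codebooks. We can therefore fix the step function so that $[\sigma_m]$ is as close as we wish to $\sigma_m/\sqrt T$ in $L^2$ under both laws. Conditional expectation is an $L^2$ contraction, so it suffices to prove (a) and (b) for the quantized scores.

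*(a)* By Lemma 1, under either law,
$$E\big(E[\,[\sigma_m]\mid S,W_m]\big)^2=E\big([\sigma_m(S,x_m')]\,[\sigma_m(S,x_m'')]\big).$$
The right side is the mean of a bounded function of $\lambda(S)$, so Lemma 2 applies.

*(b)* Take $\theta=T(R_0-2\epsilon)$. Unless the label has a blank, $(\Omega,\lambda(S))$ determines $w_{\mathbf i^*}$ and the quantized scores. By Lemma 2 and (S3), the two laws of $(W,[\boldsymbol\sigma])$ are within $\eta+o(1)$ in total variation. For a variable $Y$ with $|Y|\le y_0$,
$$E\big(E[Y\mid W]\big)^2=\sup_{|g|\le y_0}E\big[2Yg(W)-g(W)^2\big],$$
and this changes by at most $4y_0^2$ times the total variation distance. Apply this to $Y=\mathbf u^{\mathsf T}[\boldsymbol\sigma]$ for unit vectors $\mathbf u$, and choose $\eta$ small.

*(c)* Take $\theta=T(R_0-R'-2\epsilon)$. Given $\Omega$, the tuples in $\mathcal H_\theta$ list at most $|\mathcal H_\theta|e^{TR'}$ codewords in total. By (S2), the success probability is at most $e^{-2\epsilon T}+P_{\mathcal C}\{\mathbf i^*\notin\mathcal H_\theta\}$. Now use Lemma 2 and (S3).

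For the last assertion, let $\mathcal A$ attain (4). Let $\iota_1$ and $\iota_2$ be the information densities under $P_G$ between $S$ and, respectively, $W_{\mathcal A^c}$ and $X_{\mathcal A^c}$. Then
$$E_Ge^{\iota_1-\iota_2}\le1,\qquad E_Ge^{\iota-\iota_1}\le E_G\frac1{P_G(W_{\mathcal A}\mid W_{\mathcal A^c})}\le e^{T\sum_{m\in\mathcal A}R_m}.$$
Moreover, $\iota_2/T$ converges in probability to the integral in (4). For small $\delta$, Markov's inequality now gives the hypothesis of (b) uniformly over the encoders. Averaging over the seed completes the proof. ∎

## Appendix B: Converse Part of Theorem 2

**Lemma 3.** Under $P_G$, any deterministic finite-valued encoders admit numbers $0\le\gamma_{m,k}<a_{m,k}:=a_m(k/T)$ such that, for every sensor $m$ and every set of sensors $\mathcal B$,
$$H(W_m\mid S)\ge\sum_k\log\frac{a_{m,k}}{a_{m,k}-\gamma_{m,k}},\tag{S4}$$
$$[\mathbf J_G^+]_{mm}\le2\sum_k\omega_k^2\frac{(1+a_{m,k})\gamma_{m,k}}{1+\gamma_{m,k}},\tag{S5}$$
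$$I(S;W_{\mathcal B})\le\sum_k\log\Big(1+\sum_{m\in\mathcal B}\gamma_{m,k}\Big).\tag{S6}$$

Bounds of the form (S4) and (S6) underlie [6], [7]. We need (S5) to hold with the same numbers.

*Proof:* Drop $m$. Identify $\mathbb C$ with $\mathbb R^2$, with real inner product $\langle\cdot,\cdot\rangle$. Put $\Theta_k=\overline{h_k}X_k/\sqrt{1+a_k}$, which has variance $a_k$. The variables $\sqrt{1+a_k}\,S_k-\Theta_k$ are independent $\mathcal{CN}(0,1)$ and independent of $X$. We may therefore write
$$Y_t=\Theta+G_t,\qquad Y_{1,k}=\sqrt{1+a_k}\,S_k,$$
where $G$ is a complex Brownian motion independent of $X$, with $E|G_{t,k}|^2=t$. In these terms,
$$\sigma=2\sum_k\langle\jmath\omega_k\Theta_k,G_{1,k}\rangle,\qquad E\sigma^2=2\sum_k\omega_k^2a_k.$$

Let $\hat\Theta_t=E[\Theta\mid W,Y_t]$ and $D_k(t)=E|\Theta_k-\hat\Theta_{t,k}|^2>0$. Define $v_k(t)$ by
$$1/D_k(t)=1/v_k(t)+1/t.$$
Comparison with the linear estimator gives $0<v_k(t)\le a_k$.

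The function $v_k$ is nondecreasing, a form of the single-crossing property [12]. Indeed, for $t'<t$, observing $Y_{t'}$ is equivalent to observing $Y_t$ and an independent measurement of precision $1/t'-1/t$. A linear correction of $\hat\Theta_t$ using that measurement gives $1/D_k(t')\ge1/D_k(t)+1/t'-1/t$. Set
$$\bar v_k=\int_0^1v_k(t)\,dt,\qquad\gamma_k=\frac{a_k-\bar v_k}{1+\bar v_k}.$$

*Proof of (S4).* For every $t$, $H(W\mid S)\ge I(W;Y_t)-I(W;Y_1)$. In a complex Gaussian channel, the derivative of mutual information with respect to SNR is the minimum mean-square error [13]. Apply this with and without conditioning on $W$, and let $t\downarrow0$, to get
$$H(W\mid S)\ge\sum_k\int_0^1\Big(\frac1{v_k(t)+t}-\frac1{a_k+t}\Big)dt.$$
By convexity,
$$\frac1{v_k(t)+t}\ge\frac1{\bar v_k+t}-\frac{v_k(t)-\bar v_k}{(\bar v_k+t)^2}.$$
The last fraction has nonpositive integral, since its numerator is nondecreasing with mean zero and $(\bar v_k+t)^{-2}$ decreases. The $k$th integral is thus at least $\log\frac{1+1/\bar v_k}{1+1/a_k}=\log\frac{a_k}{a_k-\gamma_k}$.

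*Proof of (S5).* Write $E[\sigma\mid W,S]=2F(W,Y_1)$, and let $F_t(w,y)=EF(w,y+G_1-G_t)$. Posterior means in Gaussian noise grow at most linearly, so $F$ grows at most quadratically in $y$. Conditioning on $X$, Itô's formula and isometry give
$$E(\sigma-2F)^2\ge2\sum_k\int_0^1E\big|\jmath\omega_k\Theta_k-\nabla_kF_t(W,Y_t)\big|^2dt,\tag{S7}$$
where $\nabla_k$ is the gradient in the $k$th complex coordinate.

Fix $k$ and $0<t<1$, and write $D=D_k(t)$ and $v=v_k(t)$. The errors $e_1=\Theta_k-\hat\Theta_{t,k}$ and $e_2=Y_{t,k}-\hat\Theta_{t,k}$ are orthogonal, and
$$E|e_1|^2=D,\qquad E|e_2|^2=t-D,\qquad E\langle\Theta_k,e_1\rangle=E\langle\Theta_k,e_2\rangle=D.$$

The gradient $\nabla_kF_t$ is orthogonal to $\jmath e_1$, because it is a function of $(W,Y_t)$. It is also orthogonal to $\jmath e_2$. To see this, let $p_t$ be the joint density of $(W,Y_t)$, so that $e_2=-(t/2)\nabla_k\log p_t$. The field $\jmath\nabla_kp_t$ is divergence-free and has Gaussian tails, so integration by parts gives zero.

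Now put $e=e_1+De_2/(t-D)$. Then $E|e|^2=E\langle\Theta_k,e\rangle=v$, and hence
$$E\langle\jmath\omega_k\Theta_k-\nabla_kF_t,\ \jmath e\rangle=\omega_kv.$$
By Cauchy–Schwarz, the integrand in (S7) is at least $\omega_k^2v$. Consequently,
$$E(2F)^2=E\sigma^2-E(\sigma-2F)^2\le2\sum_k\omega_k^2(a_k-\bar v_k).$$
This is (S5), because $a_k-\bar v_k=(1+a_k)\gamma_k/(1+\gamma_k)$.

*Proof of (S6).* The derivative $\partial_{\bar s_k}$ of the log posterior density of $S$ given $W_{\mathcal B}$ is $-S_k+\sum_{m\in\mathcal B}\xi_{m,k}$, where $\xi_{m,k}=\overline{h_{m,k}}\,E[\nu_{m,k}\mid S,W_m]$. Given $S$, the $\xi_{m,k}$ are centered and independent across sensors. Dropping $m$ again,
$$E|\xi_k|^2=a_k-(1+a_k)D_k(1)=\frac{a_k-v_k(1)}{1+v_k(1)}\le\gamma_k.$$
So this derivative has second moment at most $1+\sum_{m\in\mathcal B}\gamma_{m,k}$.

After rescaling coordinates, Stam's inequality [14] states that a density $p$ on $\mathbb C^n$ has entropy at least $\sum_k\log\big(\pi e/E|\partial_{\bar s_k}\log p|^2\big)$. Applying it to each posterior and using Jensen's inequality gives (S6). ∎

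To prove the converse, apply Theorem 1 with a tolerance $\delta_1$ much smaller than $\delta$, and fix the seed. For a weak sensor, part (a) and (S5) bound the FI, and (S4) gives the discrete form of (6). For a strong sensor, $[\mathbf J^+_{\mathcal C}]_{mm}\le E_{\mathcal C}\sigma_m^2=T\Phi_m+o(T)$ for most codebooks.

Suppose the FC decodes with error probability $P_e$ for this seed. Put $R'=\sum_{m\in\mathcal S}R_m$. We may assume $R'<R_0-\delta$, since otherwise the required inequality follows from (6). Trying all messages of the strong sensors turns the decoder into a list decoder of size at most $e^{TR'}$ based on $W_{\mathcal W}$. Part (c) then gives
$$I_G(S;W_{\mathcal W})=E_G\,\iota\ge T(R_0-R'-\delta_1)(1-P_e-\delta_1)-1.$$
On the other hand, conditional independence gives
$$I_G(S;W_{\mathcal W})\le\sum_{m\in\mathcal A}\big(TR_m-H_G(W_m\mid S)\big)+I_G(S;W_{\mathcal W\setminus\mathcal A}).$$

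Insert (S4) and (S6), and average over the seed. The right side of (S4) is convex in $\gamma$, and those of (S5) and (S6) are concave. All the inequalities therefore hold for the averaged $\gamma_{m,k}$.

Finally, set $\gamma_m(f)=\gamma_{m,k}$ on $((k-1)/T,k/T]$. Set it to zero beyond $n/T$ and on the $O(1)$ intervals that meet an SNR breakpoint. Then (6) holds, and the remaining normalized bounds worsen by $O(1/T)$. ∎

## Appendix C: Achievability Part of Theorem 2

We use quantization and binning with joint decoding [6], [7]. Each weak sensor also reports one statistic of its quantization error, in the spirit of the joint-type schemes of [2], [3].

By approximation, assume that the profile is piecewise constant with $0<\gamma_m<a_m$. Fix a small $\epsilon>0$ and a delay grid of spacing $T^{-2/3}$. Real numbers are sent rounded to integers and clipped at $\pm T^2$, at a cost of $O(\log T)$ nats each. The seed supplies all quantizers and bin assignments. Bins are independent and uniform, and sensor $m$ has $\lceil e^{T(R_m-\epsilon)}\rceil$ of them. Until the last step, probabilities are averaged over $\mathcal C$.

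*Weak sensors.* Let $U_{m,k}$ be $X_{m,k}$ plus independent circular Gaussian noise of variance $a_{m,k}/\gamma_{m,k}-1$. Then
$$I(X_m;U_m)=T(\rho_m+I_{\{m\}})+O(1),\qquad I(S;U_{\mathcal B})=TI_{\mathcal B}+O(1).$$
Draw $\lceil e^{T(\rho_m+I_{\{m\}}+\epsilon)}\rceil$ words from the law of $U_m$. The sensor selects a word $u$ with probability proportional to $p(X_m\mid u)$ [15], and sends its bin. With $\hat X_m=E[X_m\mid U_m=u]$, it also sends
$$c_m=2\sum_k\omega_k\frac{a_{m,k}}{1+a_{m,k}}\operatorname{Im}\big(X_{m,k}\overline{\hat X_{m,k}}\big).$$
None of this depends on $\boldsymbol\tau$.

The soft-covering lemma [16] bounds the mean total variation distance between the output law of $K'$ random words and its target by $\Pr\{\iota(U;X)>z\}+\frac12\sqrt{e^z/K'}$, for any $z$. Here this tends to zero. Replacing one sensor at a time, we may thus work, up to $o(1)$ in total variation, under an ideal law. Under it, the selected words follow the test channels exactly, and all other words are independent draws.

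*Strong sensors.* Sensor $m$ looks for the unique codeword with $\log L_m\ge T(C_m-\epsilon)$ at some grid delay. It sends the value of (2) for that codeword at every grid delay, which takes $O(T^{2/3}\log T)$ nats. If the FC must decode, it also sends the codeword's bin.

*Decoding.* The FC looks for a unique tuple $(s,u_{\mathcal W})$ that matches the bins and satisfies, at some grid delay vector,
$$\iota(s;u_{\mathcal B})\ge T(I_{\mathcal B}-\epsilon)\qquad\text{for all }\mathcal B\subseteq\mathcal W.$$
An informed FC tries only the true $s$.

All the information densities involved have variance $O(T)$. They are quadratic forms, up to constants, and change by $O_P(T^{1/3})$ when $\boldsymbol\tau$ is rounded to the grid. So the true words pass all tests with probability tending to one.

An independent candidate passes a threshold $z$ with probability at most $e^{-z}$, and the grid has polynomial size. Hence the strong sensors decode correctly. Up to a polynomial factor, the expected number of wrong $u_m$ passing with the true $s$ is at most $e^{T(\rho_m-R_m+3\epsilon)}$. For a wrong $s$, with wrong quantizer words exactly on $\mathcal A$, use the tests for $\mathcal W\setminus\mathcal A$ and for each singleton in $\mathcal A$. The expected number of such tuples is at most
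$$\exp T\Big[R_0-\sum_{m\in\mathcal S}R_m-\sum_{m\in\mathcal A}(R_m-\rho_m)-I_{\mathcal W\setminus\mathcal A}+O(\epsilon)\Big].$$
For small $\epsilon$, these two bounds vanish under strict (6) and strict (7), respectively.

*Fisher information.* For a strong sensor put $\psi_m=\sigma_m$. For a weak sensor put
$$\psi_m=2\sum_k\omega_k\operatorname{Im}\big(h_{m,k}S_k\overline{\hat X_{m,k}}\big)-c_m=2\sum_k\omega_k\operatorname{Im}\big(V_{m,k}\overline{\hat X_{m,k}}\big),$$
where, omitting indices, $V=hS-aX/(1+a)$. Under the ideal law, $V$ is independent of $(X,U)$ and has variance $a/(1+a)$. Moreover, $\sigma_m=2\sum_k\omega_k\operatorname{Im}(V_{m,k}\overline{X_{m,k}})$, and
$$E\langle X,\hat X\rangle=E|\hat X|^2=\frac{(1+a)^2\gamma}{a(1+\gamma)}.$$
Given $S$, the pairs $(\sigma_m,\psi_m)$ are independent across sensors. They are centered, by reflection of each coordinate about the line through $h_{m,k}S_k$. It follows that
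$$E[\boldsymbol\sigma\boldsymbol\psi^{\mathsf T}]=E[\boldsymbol\psi\boldsymbol\psi^{\mathsf T}]=T\operatorname{diag}(\Phi_m)+o(T).\tag{S8}$$

At the fixed $\boldsymbol\tau$, the decoded words and reported numbers determine a vector $\hat{\boldsymbol\psi}$ with $\hat{\boldsymbol\psi}-\boldsymbol\psi=O_P(T^{1/3})$. This vector may depend on $\boldsymbol\tau$, since it serves only as a test function. Let $\chi$ denote clipping at a fixed level. For a unit vector $\mathbf u$, (3) gives
$$\frac{\mathbf u^{\mathsf T}\mathbf J_{\mathcal C}\mathbf u}{T}\ge E_{\mathcal C}\bigg[2\,\frac{\mathbf u^{\mathsf T}\boldsymbol\sigma}{\sqrt T}\,\chi\Big(\frac{\mathbf u^{\mathsf T}\hat{\boldsymbol\psi}}{\sqrt T}\Big)-\chi^2\Big(\frac{\mathbf u^{\mathsf T}\hat{\boldsymbol\psi}}{\sqrt T}\Big)\bigg],$$
with $\mathbf J^+_{\mathcal C}$ on the left for an informed FC.

The integrand has bounded second moment. Passing to the ideal law and replacing $\hat{\boldsymbol\psi}$ by $\boldsymbol\psi$ therefore changes the right side by $o(1)$ in mean over $\mathcal C$. What remains is an average over $N$ independent codewords, which concentrates at its Gaussian value. By (S8) and bounded fourth moments, that value approaches $\mathbf u^{\mathsf T}\operatorname{diag}(\Phi_m)\mathbf u$ as the clipping level grows. Since $\mathbf J^+_{\mathcal C}/T$ is bounded for most codebooks, a finite net of unit vectors completes the proof. ∎
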